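# A SHORT CONSISTENCY PROOF FOR SPARSE COVARIANCE ESTIMATION UNDER KRONECKER PRODUCT STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the consistency theorem of Tsiligkaridis and Hero for the penalized flip-flop (FFP) estimator of a covariance matrix $\Sigma_0=A_0\otimes B_0$. Each penalized step is an order-preserving linear map applied to a perturbed sample covariance. Two such steps trap the estimate between explicit multiples of $\Sigma_0$. This gives the $n^{-1/2}$ rate for every iterate and every starting point, without the original hypothesis that FFP reaches a global minimum. We also show that the accompanying claim of convergence to a local minimum is false as stated, and we prove convergence to the global minimum when the penalty is small.

***Index Terms***— penalized maximum likelihood, flip-flop algorithm, Glasso, positive semidefinite order, saddle point

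## 1. INTRODUCTION

Matrix-valued data are often modeled with a separable covariance

$$\Sigma_0=A_0\otimes B_0, \tag{1}$$

where $A_0$ and $B_0$ are positive definite of orders $p$ and $q$. Tsiligkaridis and Hero [1] fit this model by FFP, which alternates two graphical lasso (Glasso) problems. Their main statistical result [1, Thm. 2] concerns fixed $p,q$ and penalty $\lambda_n=C_\lambda n^{-\gamma}$ with $\gamma\ge1/2$. It states that if FFP converges to the global minimum, then its output satisfies

$$\|\hat\Sigma_n-\Sigma_0\|_F=O_p\!\left(\frac{\|\Xi\|_2\operatorname{tr}(\Sigma_0)+I(\gamma=\frac12)\,C_\lambda K_\phi}{\sqrt n}\right), \tag{2}$$

where $\Xi$ and $K_\phi$ depend on neither $n$ nor the starting point. The proof and the formulas for these constants are deferred to a report [2] that we have not seen. Their values do not affect the assertion (2), since $O_p$ absorbs a fixed positive numerator.

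Several analyses of flip-flop iterates are available. Werner et al. [3] expand the unpenalized iterates to first order. For additive penalties, Tsiligkaridis et al. [4] and Lyu et al. [5] treat a fixed number of steps from a suitably bounded start. They combine concentration inequalities with Glasso error bounds of the type in [6], which rest on a Taylor expansion of $\log\det$ and a localization argument. Franks et al. [7] treat the unpenalized problem by geodesic convexity and operator scaling. The results in [4, 5, 7] cover growing dimensions, which (2) and this paper do not address.

Our first contribution is a proof of (2) that uses only a first-order optimality condition, the semidefinite order and Markov's inequality. It needs no expansion of the likelihood, no Glasso error bound and no convergence of the iteration. Two of its ingredients are known. Banerjee et al. [8] interpret the $\ell_1$ penalty as a bounded perturbation of the data. A noiseless flip-flop step recovers the true factor up to scale, as is stated explicitly in [5], the closest earlier work. We add the observation that this recovery passes through the semidefinite order with a relative error independent of the previous iterate. The whole proof consists of Lemmas 1 and 2 and the proof of Theorem 2.

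Our second contribution concerns [1, Thm. 1], which asserts that there are no saddle points and that FFP reaches a local minimum unless started at a local maximum. Section 7 disproves both assertions, and Section 5.1 proves a corrected version. Neither section is used in the proof of (2).

## 2. NOTATION

Let $S^d_{++}$ be the set of symmetric positive definite (p.d.) $d\times d$ matrices. We write $|M|_1$ and $|M|_\infty$ for the entrywise norms, $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms, and $\sigma_{\min}(M)$ for the smallest eigenvalue. The indicator of a statement is $I(\cdot)$. As in [1], $Z_n=O_p(b_n)$ means that $\sup_nP(|Z_n|>Kb_n)\to0$ as $K\to\infty$.

For symmetric $X$, the subdifferential $\partial|X|_1$ is the set of symmetric $U$ with $|U|_\infty\le1$ and $\operatorname{tr}(UX)=|X|_1$. It contains the entrywise sign of $X$.

We write $M\preceq N$ if $N-M$ is positive semidefinite, and

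$$M\in[s,t]\,N\quad\text{if}\quad sN\preceq M\preceq tN.$$

On p.d. matrices, inversion reverses this order and Kronecker products preserve it.

For a symmetric $pq\times pq$ matrix $M$, let $M(i,j)$ denote its $q\times q$ blocks. Let $\overline M(k,l)$ be the $p\times p$ matrix with $(i,j)$ entry $M(i,j)_{k,l}$.

## 3. GRAPHICAL LASSO FRAMEWORK

Let $x[1],\dots,x[n]$ be i.i.d. $N(0,\Sigma_0)$, and let $\hat S_n=\frac1n\sum_tx[t]x[t]^T$. The objective of [1], defined for $X\in S^p_{++}$ and $Y\in S^q_{++}$, is

$$J(X,Y)=\operatorname{tr}((X\otimes Y)\hat S_n)-q\log\det X-p\log\det Y+\lambda|X|_1|Y|_1. \tag{3}$$

Throughout, $\lambda\ge0$, and either $\lambda>0$ or $\hat S_n$ is p.d. Define the linear maps

$$\mathcal B_X(M)=\frac1p\sum_{i,j}X_{i,j}M(j,i),\qquad \mathcal A_Y(M)=\frac1q\sum_{k,l}Y_{k,l}\overline M(l,k).$$

Expanding the trace in blocks gives, for all symmetric $X,Y,M$,

$$\operatorname{tr}((X\otimes Y)M)=p\operatorname{tr}(Y\mathcal B_X(M))=q\operatorname{tr}(X\mathcal A_Y(M)). \tag{4}$$

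**Lemma 1.** *For p.d. $X$ and $Y$, the maps $\mathcal B_X$ and $\mathcal A_Y$ preserve $\preceq$, and*

$$\mathcal B_X(A\otimes B)=\frac{\operatorname{tr}(XA)}p\,B,\qquad\mathcal A_Y(A\otimes B)=\frac{\operatorname{tr}(YB)}q\,A.$$

*Proof.* The formulas follow from the definitions. If $M\succeq0$, then (4) gives $p\,v^T\mathcal B_X(M)v=\operatorname{tr}((X\otimes vv^T)M)\ge0$ for every $v$. The same argument applies to $\mathcal A_Y$. □

## 4. DUAL FORMULATION

The next lemma is the Kronecker form of the perturbation idea in [8].

**Lemma 2.** *For fixed p.d. $X$, the function $J(X,\cdot)$ is strictly convex and has a unique minimizer $Y$. There is $V\in\partial|Y|_1$ such that, for every $U\in\partial|X|_1$,*

$$Y^{-1}=\mathcal B_X(\hat S_n+\lambda\,U\otimes V),\qquad\|U\otimes V\|_2\le pq. \tag{5}$$

*The same holds with the two factors exchanged.*

*Proof.* By (4), up to a constant,

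$$\tfrac1pJ(X,Y)=\operatorname{tr}(Y\mathcal B_X(\hat S_n))+\tfrac{\lambda|X|_1}p|Y|_1-\log\det Y.$$

This is strictly convex. Its first two terms sum to at least $c\operatorname{tr}Y$ for some $c>0$, so its sublevel sets are compact and the minimum is attained. The optimality condition is

$$Y^{-1}=\mathcal B_X(\hat S_n)+\tfrac{\lambda|X|_1}pV\quad\text{for some }V\in\partial|Y|_1.$$

By Lemma 1, the last term equals $\mathcal B_X(\lambda U\otimes V)$. Finally, $U\otimes V$ has order $pq$ and entries in $[-1,1]$, which gives the norm bound. □

## 5. ALGORITHM

**Algorithm 1** (FFP [1]). Choose any $X^{(0)}\in S^p_{++}$. For $k=1,2,\dots$:

1. $Y^{(k)}\leftarrow\arg\min_YJ(X^{(k-1)},Y)$
2. $X^{(k)}\leftarrow\arg\min_XJ(X,Y^{(k)})$
3. $\Theta^{(k)}\leftarrow X^{(k)}\otimes Y^{(k)}$ and $\Sigma^{(k)}\leftarrow(\Theta^{(k)})^{-1}$

### 5.1. Convergence Analysis

A reader interested only in (2) may go directly to Section 6.

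Call a pair *stationary* if each factor minimizes $J$ with the other fixed. Part 1 below uses the standard argument for block coordinate descent. Part 2 applies the geodesic convexity of Wiesel [9] to perturbed data. Tang and Allen [10] prove a related global result for a product of Frobenius penalties.

**Theorem 1.** *Assume $\hat S_n$ is p.d.*

1. *The values $J(X^{(k)},Y^{(k)})$ are nonincreasing. The matrices $\Theta^{(k)}$ stay in a compact subset of $S^{pq}_{++}$, and each limit point is the Kronecker product of a stationary pair.*
2. *If $pq\lambda<\sigma_{\min}(\hat S_n)$, then all stationary pairs are global minimizers and have the same product $\Theta_*$. Hence $\Theta^{(k)}\to\Theta_*$.*

*Proof.* 1) Each step minimizes $J$ over one factor, so the values do not increase. For $\Theta=X\otimes Y$,

$$J(X,Y)\ge\sigma_{\min}(\hat S_n)\operatorname{tr}\Theta-\log\det\Theta.$$

Thus the values have a finite limit $J_\infty$, and the eigenvalues of $\Theta^{(k)}$ stay in a compact subinterval of $(0,\infty)$. By the definition of the steps,

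$$J(X,Y^{(k)})\ge J_\infty\quad\text{and}\quad J(X^{(k)},Y)\ge J_\infty\quad\text{for all }X,Y.$$

These inequalities survive the rescaling $(cX^{(k)},Y^{(k)}/c)$ that makes the first factor have spectral norm one. The rescaled pairs lie in a compact subset of $S^p_{++}\times S^q_{++}$. Any limit pair has value $J_\infty$ and satisfies both inequalities, so it is stationary.

2) Let $(X_*,Y_*)$ be stationary, with product $\Theta_*$. Applying Lemma 2 to each factor gives $U\in\partial|X_*|_1$ and $V\in\partial|Y_*|_1$ such that

$$Y_*^{-1}=\mathcal B_{X_*}(M),\qquad X_*^{-1}=\mathcal A_{Y_*}(M),\qquad M=\hat S_n+\lambda U\otimes V.$$

The hypothesis makes $M$ p.d., so $W=\Theta_*^{1/2}M\Theta_*^{1/2}$ is p.d.

Write an arbitrary pair as $X=X_*^{1/2}e^GX_*^{1/2}$ and $Y=Y_*^{1/2}e^HY_*^{1/2}$ with $G,H$ symmetric. Its product is $\Theta=\Theta_*^{1/2}e^L\Theta_*^{1/2}$, where $L=G\otimes I+I\otimes H$. By (4) and the last display,

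$$\operatorname{tr}(WL)=q\operatorname{tr}G+p\operatorname{tr}H=\operatorname{tr}L.$$

Also $|X|_1|Y|_1\ge\operatorname{tr}((U\otimes V)\Theta)$, with equality at $(X_*,Y_*)$. Therefore

$$J(X,Y)-J(X_*,Y_*)\ge\operatorname{tr}(W(e^L-I))-\operatorname{tr}L=\operatorname{tr}(W(e^L-I-L)).$$

Since $e^s>1+s$ for $s\ne0$, this is positive unless $L=0$, that is, unless $\Theta=\Theta_*$. Convergence now follows from part 1. □

For larger penalties we claim only part 1.

## 6. STATISTICAL CONSISTENCY

The following theorem contains [1, Thm. 2]. Set

$$\varepsilon=\frac{\|\hat S_n-\Sigma_0\|_2+pq\lambda}{\sigma_{\min}(\Sigma_0)}.$$

**Theorem 2.** *Start FFP from any p.d. matrix, which may depend on the data. Let $\hat\Sigma_n$ be any iterate $\Sigma^{(k)}$ with $k\ge1$, or any p.d. limit point of the iterates.*

1. *If $\varepsilon<1$, then*
$$\frac{(1-\varepsilon)^2}{1+\varepsilon}\,\Sigma_0\ \preceq\ \hat\Sigma_n\ \preceq\ \frac{(1+\varepsilon)^2}{1-\varepsilon}\,\Sigma_0. \tag{6}$$
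2. *If $\lambda=C_\lambda n^{-\gamma}$ with $C_\lambda>0$ and $\gamma\ge1/2$, then (2) holds for every fixed $\Xi\ne0$ and $K_\phi\ge0$. The same rate holds for $\|\hat\Sigma_n^{-1}-\Sigma_0^{-1}\|_F$.*

*Proof.* 1) By the definition of $\varepsilon$, every perturbed matrix in Lemma 2 satisfies

$$\hat S_n+\lambda U\otimes V\in[1-\varepsilon,1+\varepsilon]\,A_0\otimes B_0.$$

Write $X=X^{(k)}$ and $Y=Y^{(k)}$. Applying the order-preserving maps $\mathcal B_{X^{(k-1)}}$ and $\mathcal A_Y$ to the perturbed matrices of the two steps gives

$$Y^{-1}\in[1-\varepsilon,1+\varepsilon]\,aB_0,\qquad X^{-1}\in[1-\varepsilon,1+\varepsilon]\,bA_0, \tag{7}$$

where $a=\operatorname{tr}(X^{(k-1)}A_0)/p$ and $b=\operatorname{tr}(YB_0)/q$ are positive.

The first relation places the eigenvalues of $aYB_0$ in $[\frac1{1+\varepsilon},\frac1{1-\varepsilon}]$. Their mean is $ab$, so $ab$ lies in that interval too. Taking the Kronecker product of the relations (7) now gives (6) for $\Sigma^{(k)}$. The bounds do not depend on $k$, so they pass to limit points.

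2) If $\varepsilon\le1/4$, both coefficients in (6) and their reciprocals lie within $5\varepsilon$ of $1$. Hence $\hat\Sigma_n-\Sigma_0\in[-5\varepsilon,5\varepsilon]\,\Sigma_0$, and likewise for the inverses. Comparing diagonal entries in an orthonormal eigenbasis of each difference gives

$$\|\hat\Sigma_n-\Sigma_0\|_F\le5\varepsilon\|\Sigma_0\|_F,\qquad\|\hat\Sigma_n^{-1}-\Sigma_0^{-1}\|_F\le5\varepsilon\|\Sigma_0^{-1}\|_F. \tag{8}$$

For Gaussian data, $\operatorname{Var}(x_ix_j)=(\Sigma_0)_{i,i}(\Sigma_0)_{j,j}+(\Sigma_0)_{i,j}^2$. Summing gives $\mathbb E\|\hat S_n-\Sigma_0\|_F^2\le2(\operatorname{tr}\Sigma_0)^2/n$. By Markov's inequality, with probability at least $1-2/t^2$,

$$\varepsilon\le\frac{t\operatorname{tr}(\Sigma_0)+pq\,C_\lambda n^{1/2-\gamma}}{\sigma_{\min}(\Sigma_0)\sqrt n}. \tag{9}$$

For each $t>0$, the right side is at most $1/4$ for all large $n$, and then (8) applies. Finitely many values of $n$ do not affect an $O_p$ statement. Since $n^{1/2-\gamma}\to I(\gamma=\frac12)$ and $O_p$ absorbs fixed positive factors, (8) and (9) give (2) and its analogue for the inverses. □

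**Remark.** Although (2) does not require it, (7) also identifies the exact linear term of the error, and hence a natural choice of $\Xi$. Let $k\ge2$ and $\varepsilon\le1/4$. Put $E=\hat S_n-\Sigma_0$, $X_0=A_0^{-1}$ and $Y_0=B_0^{-1}$. The implied constants below depend only on $A_0$ and $B_0$.

By (7) at iterations $k-1$ and $k$, we have $X^{(k-1)}/a=X_0+O(\varepsilon)$ and $Y/b=Y_0+O(\varepsilon)$. Lemma 2 then gives, up to errors $O(\lambda+\varepsilon^2)$,

$$Y^{-1}/a=B_0+\mathcal B_{X_0}(E),\qquad X^{-1}/b=A_0+\mathcal A_{Y_0}(E).$$

Inverting the first relation gives $ab=1-\operatorname{tr}(\Sigma_0^{-1}E)/(pq)$ to the same accuracy. Multiplying out, $\Sigma^{(k)}-\Sigma_0=\Xi(E)+O(\lambda+\varepsilon^2)$, where

$$\Xi(E)=\mathcal A_{Y_0}(E)\otimes B_0+A_0\otimes\mathcal B_{X_0}(E)-\frac{\operatorname{tr}(\Sigma_0^{-1}E)}{pq}\,\Sigma_0.$$

Thus the Frobenius error is at most $\|\Xi\|_2\|E\|_F+K_\phi(\lambda+\varepsilon^2)$, with $K_\phi$ independent of $k$, $n$ and the starting point.

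## 7. A COUNTEREXAMPLE

Parts 2 and 3 of [1, Thm. 1] place no restriction on $\lambda$. To see that they fail, take $p=q=3$, let $P=\frac13\mathbf 1\mathbf 1^T$, and set

$$\hat S_n=I_9+40\,P\otimes P,\qquad\lambda=1,\qquad X_*=2I-P,\qquad Y_*=\tau X_*,\qquad\tau=\tfrac3{38}.$$

This $\hat S_n$ is p.d. and is the sample covariance of the nine columns of $3\hat S_n^{1/2}$.

The matrix $X_*$ has diagonal entries $5/3$ and off-diagonal entries $-1/3$, so $J$ is smooth near $(X_*,Y_*)$. Both factors have sign matrix $2I-3P$, and

$$\operatorname{tr}X_*=5,\qquad\operatorname{tr}(PX_*)=1,\qquad|X_*|_1=7,\qquad X_*^{-1}=\tfrac12(I+P).$$

At this pair,

$$\nabla_YJ=5I+40P+7(2I-3P)-3Y_*^{-1}=19(I+P)-19(I+P)=0,$$

$$\nabla_XJ=19\tau(I+P)-3X_*^{-1}=0.$$

By strict convexity in each factor, FFP started at $X_*$ stays at $(X_*,Y_*)$. For the same reason, this pair is not a local maximum.

For $|t|<\log2$, put $Z_t=2I+(e^t-2)P$, so that $Z_0=X_*$. Then

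$$\operatorname{tr}Z_t=4+e^t,\qquad\operatorname{tr}(PZ_t)=e^t,\qquad|Z_t|_1=8-e^t,\qquad\det Z_t=4e^t.$$

Along the curve $(Z_t,\tau Z_{-t})$, the determinant terms of (3) have a constant sum. The other terms sum to

$$\tau\left[(4+e^t)(4+e^{-t})+40+(8-e^t)(8-e^{-t})\right]=\tau(122-8\cosh t).$$

This has a strict maximum at $t=0$, so $(X_*,Y_*)$ is not a local minimum either. It is a saddle point at which FFP remains. The example does not address generic starting points.

## 8. CONCLUSION

Consistency of FFP follows because each step applies an order-preserving map to slightly perturbed data. The resulting bound (6) holds after one iteration and uniformly thereafter. Convergence to a local minimum can fail for a general penalty. However, $\varepsilon<1$ implies $pq\lambda<\sigma_{\min}(\hat S_n)$. By Theorem 1 and (9), the global convergence assumed in [1, Thm. 2] therefore holds with probability tending to one.

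## 9. REFERENCES

[1] T. Tsiligkaridis and A. O. Hero III, "Sparse covariance estimation under Kronecker product structure," in *Proc. IEEE ICASSP*, 2012.

[2] T. Tsiligkaridis and A. O. Hero III, "High dimensional covariance estimation under Kronecker product structure," Tech. Rep., Dept. of EECS, Univ. of Michigan, 2011.

[3] K. Werner, M. Jansson, and P. Stoica, "On estimation of covariance matrices with Kronecker product structure," *IEEE Trans. Signal Process.*, vol. 56, no. 2, 2008.

[4] T. Tsiligkaridis, A. O. Hero III, and S. Zhou, "Convergence properties of Kronecker graphical lasso algorithms," arXiv:1204.0585, 2012.

[5] X. Lyu, W. W. Sun, Z. Wang, H. Liu, J. Yang, and G. Cheng, "Tensor graphical model: Non-convex optimization and statistical inference," arXiv:1609.04522.

[6] A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu, "Sparse permutation invariant covariance estimation," *Electron. J. Statist.*, vol. 2, pp. 494–515, 2008.

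[7] C. Franks, R. Oliveira, A. Ramachandran, and M. Walter, "Near optimal sample complexity for matrix and tensor normal models via geodesic convexity," arXiv:2110.07583, 2021.

[8] O. Banerjee, L. El Ghaoui, and A. d'Aspremont, "Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data," *J. Mach. Learn. Res.*, vol. 9, pp. 485–516, 2008.

[9] A. Wiesel, "Geodesic convexity and covariance estimation," *IEEE Trans. Signal Process.*, vol. 60, no. 12, 2012.

[10] T. M. Tang and G. I. Allen, "Integrated principal components analysis," arXiv:1810.00832, 2018.
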